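# Through the Cut Layer: Overwriting the Server-Side Network in Split Learning with Three Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split learning (SL), the layers beyond the cut are stored and trained by an honest access point (AP). A client influences them only through the activations and labels it sends. We ask how much control this gives a malicious client. For tapering ReLU and leaky-ReLU networks of any depth, under an explicit condition on the current weights, the control is total. A client that knows these weights can replace them by any target in three steps of the AP's own SGD, using at most five samples per neuron in each mini-batch. The count depends on neither the learning rate nor the target. The replacement is exact without biases, and accurate to any tolerance with biases. Two steps do not suffice in general, and at bounded depth the number of samples is optimal up to a constant factor. A variant for small mini-batches installs a chosen classifier in 26 steps at the CIFAR-10 layer sizes of Pigeon-SL, where one client's turn lasts 40 steps.

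## I. Introduction

Split learning [2] divides a neural network at a cut layer. Clients compute the first part and upload its activations, and the AP trains the second part. In federated learning, a malicious client can submit any parameter update it likes. In SL, the AP computes every update of its layers itself, so these layers appear better protected.

Park, Quek and Seo [1] proposed Pigeon-SL to defend SL against malicious clients. Their scheme trains a separate copy of the model for each cluster of clients and keeps the copy with the lowest validation loss. They test it against clients that shift labels, add noise to activations or reverse gradients. This raises a question about the threat model itself: *which AP-side networks can one client produce during its turn?*

The answer is not evident. Every sample changes all layers at once, each by a matrix of rank at most one. Gradients obey one linear constraint per hidden neuron. The cross-entropy loss also saturates, so some directions admit only tiny steps, however large the activations are.

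We show that these constraints are essentially the only ones on a single step, and that three steps overcome all of them.

### A. Related Work

*1) Malicious Clients in SL:* Besides [1], defenses against client-side backdoors appear in [3], [4]. These works study particular attacks and do not determine the set of reachable AP-side parameters.

*2) Steering a Learner Through Its Data:* Iterative machine teaching [5] gives guarantees for linear learners. Farhadkhani et al. [6] prove an equivalence between data poisoning and gradient attacks for a class of learners that includes linear and logistic regression. Lu, Kamath and Yu [7] ask when poisoned data can make a target stationary. They find the exact threshold for linear models and a necessary condition for neural networks. The saturation bound in Theorem 3(i) is a form of their observation.

For deep networks, data that induce a chosen update or model have been sought by numerical optimization [8]–[10], and worst-case poisoning has been formulated as a mixed-integer program [11]. We know of no earlier theorem that reaches arbitrary weights of a deep network, through data alone, in a bounded number of steps.

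*3) Borrowed Ideas:* The per-neuron constraint is the familiar balancedness law [12], [13]. Isolating a neuron by comparing the two sides of its kink comes from model extraction [14], where kinks on the decision boundary are also used [15]. Our detour through large weights is in the spirit of Coron's return method [16].

### B. Contributions, Organization and Notations

*1) Summarized Contributions:*

- We determine the updates that one mini-batch can induce, up to a slab whose width is proportional to the learning rate (Lemma 1 and Theorem 3(i)).
- We show that three steps reach any target weights (Theorem 1), and give a version for small mini-batches (Theorem 2).
- We prove lower bounds on the numbers of steps and samples (Theorem 3).

*2) Organization:* Section II gives the model and Section III describes the attack. Section IV states the results, which Section V evaluates numerically. Section VI concludes, and the appendices contain the proofs.

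*3) Notations:* We write $\mathbf e_i$ for a standard basis vector. Matrices carry the Frobenius inner product and norm.

## II. System Model

The AP-side network has $K\ge1$ fully connected layers, with widths $n_0=d_{\mathbf c},n_1,\dots,n_K=C$. Here $d_{\mathbf c}$ is the size of the cut and $C\ge2$ is the number of classes. Let $n=n_1+\dots+n_K$ be the number of neurons. On a cut-layer activation $\mathbf a$, the AP computes

$$\mathbf h_0=\mathbf a,\qquad \mathbf z_k=W_k\mathbf h_{k-1}+\mathbf b_k,\qquad \mathbf h_k=\psi(\mathbf z_k),$$

where $\psi(z)=\max\{z,\alpha z\}$ and $0\le\alpha<1$. Any fixed value may be used for $\psi'(0)$. The logits are $F(\mathbf a;\boldsymbol\phi)=\mathbf z_K$, where $\boldsymbol\phi$ collects the weights $W=(W_1,\dots,W_K)$ and the biases. The network is *bias-free* if the $\mathbf b_k$ are absent.

As in [1], a client's turn consists of $E$ steps

$$\boldsymbol\phi\leftarrow\boldsymbol\phi-\frac\lambda B\sum_{m=1}^B\nabla_{\boldsymbol\phi}\,\ell(\mathbf a_m,y_m;\boldsymbol\phi),$$

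where $\ell$ is the softmax cross-entropy and $\lambda>0$. The malicious client knows $\lambda$ and the value of $\boldsymbol\phi$ at the start of its turn. It may send any activations and labels.

Adding one vector to every row of $W_K$ changes neither the loss nor any gradient, and SGD preserves the sum of these rows. We therefore take the columns of $W_K$, and those of every target's last layer, in $\mathcal Y=\{\mathbf z:\mathbf 1^{\mathsf T}\mathbf z=0\}$. For $W_K$, full row rank means rank $C-1$. Let $d_{\rm AP}$ be the dimension of the resulting weight space.

For neuron $v=(k,i)$ of a hidden layer $k<K$, let $W_v^{\rm in}$ be row $i$ of $W_k$, and let $W_v^{\rm out}$ be column $i$ of $W_{k+1}$. Define

$$Q_v(G,W)=\langle G_v^{\rm in},W_v^{\rm in}\rangle-\langle G_v^{\rm out},W_v^{\rm out}\rangle,$$

$$\mathcal N(W)=\{G:\ Q_v(G,W)=0\text{ for all hidden }v\}.$$

## III. Overwriting the AP-Side Network

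### A. Illustrative Example

Take one bias-free layer, two classes and $B=1$. Let $\mathbf w\ne\mathbf 0$ be the difference of the two rows. A sample with label 1 changes $\mathbf w$ by

$$\Delta=\frac{2\lambda\,\mathbf a}{1+\exp(\mathbf w^{\mathsf T}\mathbf a)}.$$

Every $\Delta$ with $\langle\Delta,\mathbf w\rangle\le0$ arises from a suitable multiple $\mathbf a$ of $\Delta$. On the other hand, $\langle\Delta,\mathbf w\rangle<\lambda$ always holds, so one step cannot even double a large $\mathbf w$. The detour $\mathbf w\to-s\mathbf w\to\mathbf w^*$ nevertheless reaches any $\mathbf w^*$ once $s$ is large.

With hidden layers, we must also separate the layers from one another and respect the constraints $Q_v=0$.

### B. Mirrored Pairs on the Decision Boundary

Fix two classes $y,j$ and diagonal matrices $D_1,\dots,D_{K-1}$ of slopes in $\{1,\alpha\}$. Ignoring biases, define linear maps by

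$$\mathbf h_0(\mathbf x)=\mathbf x,\qquad \mathbf z_k(\mathbf x)=W_k\mathbf h_{k-1}(\mathbf x),\qquad \mathbf h_k(\mathbf x)=D_k\mathbf z_k(\mathbf x),$$

and backpropagated vectors by

$$\boldsymbol\delta_K=\mathbf e_y-\mathbf e_j,\qquad \mathbf g_k=W_{k+1}^{\mathsf T}\boldsymbol\delta_{k+1},\qquad \boldsymbol\delta_k=D_k\mathbf g_k .$$

For $P=(D,y,j)$, the gap between the two logits and its weight gradient are

$$f_P(\mathbf x)=\boldsymbol\delta_k^{\mathsf T}\mathbf z_k(\mathbf x)\ \ (\text{for any }k),\qquad \Gamma_P(\mathbf x)=\big(\boldsymbol\delta_k\mathbf h_{k-1}(\mathbf x)^{\mathsf T}\big)_{k=1}^K .$$

Both terms of $Q_{(k,i)}(\Gamma_P(\mathbf x),W)$ equal $\delta_{k,i}z_{k,i}(\mathbf x)$. Hence

$$\Gamma_P(\mathbf x)\in\mathcal N(W),\qquad \langle\Gamma_P(\mathbf x)_K,W_K\rangle=f_P(\mathbf x).\tag{1}$$

We call $P$ a *facet* if $f_P\not\equiv0$ and some input $\mathbf a^\circ$ has the following properties in the network with its biases removed:

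- No hidden pre-activation vanishes, and the slopes are $D$.
- Logits $y$ and $j$ are equal and exceed all other logits.

Put $V_P=\{\Gamma_P(\mathbf x):f_P(\mathbf x)=0\}$.

The client sends two samples far out along $\mathbf a^\circ$, displaced by $\pm\mathbf x$ and labeled $y$ and $j$. Their large gradients cancel, as do their effects on the biases, and a multiple of $\Gamma_P(\mathbf x)$ remains. Comparing facets that differ in one neuron's slope then changes a single row of that neuron's layer without disturbing later layers.

### C. The Three-Step Detour

**Algorithm 1** (overwriting $W$ by $W^*$, with $s$ large)

1. Move to weights whose $k$-th layer has size of order $s^{K-k}$. At such weights, the constraints on the next step nearly decouple across layers.
2. Move to weights of size $s^K$ in which each neuron's incoming and outgoing norms nearly agree.
3. Move to $W^*$.

Each move is one mini-batch of mirrored pairs. Appendix C specifies the intermediate weights.

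### D. Small Mini-Batches

When $B$ is small, the client rewrites a few rows per step, beginning with the first layer. Each layer is written at so large a scale that the later steps barely affect it. This installs the target's logits up to a positive factor.

## IV. Reachability Analysis

Let $\Omega=(0,\infty)$ if $\alpha=0$, and $\Omega=\mathbb R\setminus\{0\}$ if $\alpha>0$. Then $\psi$ maps $\Omega$ bijectively onto itself with nonzero slope.

For $k\ge2$, call $W_k$ *onto* if it has full row rank and a kernel vector with all entries in $\Omega$. Adding a large multiple of this vector shows that every output has a preimage with entries in $\Omega$. Call $W_1$ onto if it has full row rank. The weights are *regular* if the following conditions hold.

**(A1)** $W_1$ is onto, and each $W_k$ with $k\ge2$ is onto after any two of its columns are deleted.

**(A2)** For $(y,j)=(1,2)$ and all choices of nonzero slopes, no vector $\mathbf g_k$ with $1\le k<K$ has a zero entry.

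Condition (A1) implies that every $W_k$ is onto and that every hidden layer has at least four neurons. Regularity is an open condition, and it survives multiplying any layer by a nonzero number.

**Remark 1 (When the Assumptions Hold).** Condition (A2) fails only on a null set. If $\alpha>0$, $n_0\ge n_1$ and $n_{k-1}\ge n_k+3$ for $k\ge2$, then almost every $W$ is regular.

For ReLU, (A1) asks the remaining columns to span positively. By Wendel's theorem [17], $m$ independent standard Gaussian vectors in $\mathbb R^r$ lie in a common half-space with probability $\Pr[\mathrm{Bin}(m-1,\tfrac12)<r]$. For Gaussian weights with $n_0\ge n_1$, regularity thus fails with probability at most

$$\sum_{k\ge2}\binom{n_{k-1}}2\Pr\big[\mathrm{Bin}(n_{k-1}-3,\tfrac12)<n_k\big].$$

Each term is exponentially small in $n_{k-1}$ when $n_{k-1}/n_k$ exceeds a constant greater than two.

Define

$$B_0=8\sum_{k=1}^{K-1}\lceil n_k/2\rceil+4C-6 .$$

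Under (A1), $B_0\le5n$.

**Lemma 1.** *Let $W$ be regular and $B\ge B_0$. Let $G\in\mathcal N(W)$ satisfy $\langle G_K,W_K\rangle\le0$. For every $\varepsilon>0$, some mini-batch changes the weights by $G$ and the biases by zero, up to error $\varepsilon$. In a bias-free network, some mini-batch with at most $B_0$ nonzero activations changes the weights by exactly $G$.*

*Proof:* See Appendix B.

**Theorem 1.** *Let $W$ be regular, $B\ge B_0$ and $\lambda>0$, and let $W^*$ be arbitrary. In a bias-free network, three steps take $W$ exactly to $W^*$. In a network with biases, for every $\varepsilon>0$, three steps bring the weights within $\varepsilon$ of $W^*$ and move the biases by at most $\varepsilon$.*

*Proof:* See Appendix C.

**Theorem 2.** *Let $W$ be regular and $B\ge\max\{8,4C-6\}$. Let $F^*$ be the bias-free network with weights $W^*$. If $\alpha=0$, assume that each of $W_2^*,\dots,W_{K-1}^*$ has a positive kernel vector. For every $\varepsilon>0$, the client can produce in*

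$$E_0=2+2\sum_{k=1}^{K-1}\left\lceil\frac{n_k}{2\lfloor B/8\rfloor}\right\rceil$$

*steps parameters $\hat{\boldsymbol\phi}$ such that, for some $\tau>0$,*

$$\|\tau F(\mathbf a;\hat{\boldsymbol\phi})-F^*(\mathbf a)\|\le\varepsilon(1+\|\mathbf a\|)\quad\text{for all }\mathbf a.\tag{2}$$

*Proof:* See Appendix D.

The ReLU condition admits every bias-free target with one neuron fewer in each hidden layer. To meet it, add to each hidden layer a neuron with zero incoming weights, whose outgoing column is minus the sum of the other columns.

**Theorem 3.** *The following hold for every $B$ and $\lambda$. In (i)–(iii) the network is bias-free.*

*(i) Every update $G$ lies in $\mathcal N(W)$ and satisfies $\langle G_K,W_K\rangle\le\lambda(C-1)/e$.*

*(ii) If $C=2$ and a neuron $v$ of the last hidden layer has $\|W_v^{\rm out}\|>\|W_v^{\rm in}\|$, then two steps cannot take $W$ to $2W$.*

*(iii) For almost every $W^*$, reaching $W^*$ requires at least $d_{\rm AP}/d_{\mathbf c}$ nonzero activations in total.*

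*(iv) If $K\ge2$ and $W$ is regular, then for almost every regular $W^*$, achieving (2) for all $\varepsilon$ within $E$ steps requires $EB\ge\min\{n_1,d_{\mathbf c}-n_1\}$.*

*Proof:* See Appendix E.

**Remark 2 (Optimality).** Part (ii) shows that three steps cannot be reduced to two. In the bias-free case, Theorem 1 uses at most $15n$ nonzero activations. Since $d_{\rm AP}/d_{\mathbf c}\ge n_1-1$, this is optimal up to a constant factor when the depth is bounded or the widths decrease geometrically. The same holds at any depth when all widths are comparable to $d_{\mathbf c}$.

**Remark 3 (Consequences for Pigeon-SL).** Under our assumptions, the AP-side copy of a contaminated cluster must be treated as arbitrary, although the AP computed all of its updates. Pigeon-SL validates such a copy before adopting it. As described in [1], the extra training in Pigeon-SL+ comes after validation. A client that behaves until its cluster is selected can then apply Theorem 1 with $W^*=0$. In a bias-free network with $K\ge2$, every gradient vanishes there, so training stops permanently.

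**Remark 4 (Scope).** The results assume known starting parameters, plain SGD, exact arithmetic and unrestricted activations. The activations and intermediate weights can be very large. If the AP bounds the activation norm, each step is $O(\lambda)$ on bounded sets of weights, and no step count independent of $\lambda$ is possible. The protocol in [1] imposes no such bound.

## V. Numerical Results

Table I evaluates our formulas at the AP-side layer sizes of [1]. No simulation is involved.

**Table I. Cost of overwriting the AP-side network**

| | MNIST | CIFAR-10 |
|---|---|---|
| Widths $n_0,\dots,n_K$ | 32, 10 | 256, 128, 64, 10 |
| Weight dimension $d_{\rm AP}$ | 288 | 41,536 |
| $B$ and $E$ in [1] | 64, 79 | 64, 40 |
| Batch size $B_0$ for Theorem 1 | 34 | 802 |
| Samples required by Theorem 3(iii) | 9 | 163 |
| Steps $E_0$ in Theorem 2 at $B=64$ | 2 | 26 |

In both cases $E_0<E$, so a single turn suffices. The activation function is not specified in [1]. With leaky ReLU, the table applies to almost all weights. With ReLU, the 128-to-64 layer lies at the threshold of Remark 1, so (A1) must be checked for the given weights and may fail.

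## VI. Conclusion

Honest backpropagation at the AP does not by itself protect the AP-side layers. From regular weights, a client can induce every update that respects the balancedness law and one sign condition, and three such updates reach any target. We have not settled exact overwriting with constant batch size, networks that do not taper, or the cost of the attack when the client must first learn the weights from the returned gradients.

## Appendix A: Auxiliary Lemmas

**Lemma 2.** *Let $P$ be a facet, and let $\mathcal X$ be a compact subset of $\{f_P<1/2\}$. For large $t$ there are pairs of samples, indexed by $\mathbf x'\in\mathcal X$, with the following properties. Their summed negative gradient is continuous in $\mathbf x'$. As $t\to\infty$, it tends uniformly to $\Gamma_P(\mathbf x')$ in the weights and to zero in the biases.*

*Proof:* On inputs with slopes $D$, the gap between logits $y$ and $j$ is $f_P(\mathbf a)+f_0$ for a constant $f_0$. Its gradient is $\Gamma_P(\mathbf a)$ plus a constant in the weights, and is constant in the biases. Choose $\mathbf c$ with $f_P(\mathbf c)=-f_0$, and take the samples

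$$(t\mathbf a^\circ+\mathbf c+\mathbf x,\ y),\qquad(t\mathbf a^\circ+\mathbf c-\mathbf x,\ j).$$

For bounded $\mathbf x$ and large $t$, both have slopes $D$. Their gaps are $\pm u$, where $u=f_P(\mathbf x)$, and all other classes have exponentially small probability.

Put $q(u)=2/(1+e^u)$. The negative loss gradients with respect to the logits are $\pm\frac12q(u)(\mathbf e_y-\mathbf e_j)$, up to exponentially small errors. The Jacobian of the logits is $O(t)$. Hence the sum tends to $q(u)\Gamma_P(\mathbf x)$ in the weights and to zero in the biases.

Finally, $uq(u)$ increases strictly on $(-\infty,1]$, from $-\infty$ to $2/(1+e)>1/2$. So the equation $q(f_P(\mathbf x))\mathbf x=\mathbf x'$ has a solution that is continuous in $\mathbf x'\in\mathcal X$. ∎

When all layers are onto, unused places in a mini-batch can be *padded*. Choose $\mathbf a$ so that, with biases removed, the hidden activations lie in $\Omega$ and one logit $y$ is strictly largest. The gradient at $(t\mathbf a,y)$ tends to zero. In a bias-free network, $\mathbf a=\mathbf 0$ has gradient exactly zero.

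**Lemma 3.** *Suppose all layers are onto. There are $2C-3$ facets such that every $G_K$ with columns in $\mathcal Y$ and $\langle G_K,W_K\rangle=0$ is the last block of an element of $\sum_PV_P$.*

*Proof:* Use the class pairs $(y,C)$ for $y<C$ and $(y,y+1)$ for $y<C-1$. For each pair, choose logits in $\mathcal Y$ with that pair tied at the top. Pull them back through the layers with all hidden activations in $\Omega$. This gives a facet for which $\mathbf x\mapsto\mathbf h_{K-1}(\mathbf x)$ is surjective. Writing $\mathbf d=\mathbf e_y-\mathbf e_j$, the last blocks of $V_P$ are all matrices $\mathbf d\mathbf h^{\mathsf T}$ with $\mathbf h\perp W_K^{\mathsf T}\mathbf d$.

Let $\Phi$ have columns in $\mathcal Y$ and be orthogonal to all these blocks. Then $\Phi^{\mathsf T}\mathbf d=c_{\mathbf d}W_K^{\mathsf T}\mathbf d$ for each pair. The map $W_K^{\mathsf T}$ is injective on $\mathcal Y$, so the three constants on each triangle $\{y,y+1,C\}$ agree. Consecutive triangles share a pair, so all the constants agree. The vectors $\mathbf d$ span $\mathcal Y$, and hence $\Phi$ is a multiple of $W_K$. ∎

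**Lemma 4.** *Let $k<K$. Suppose $W_1,\dots,W_k$ are onto and $W_{k+1},\dots,W_K$ satisfy their conditions in (A1) and (A2). For neurons $i\ne i'$ of layer $k$, there are four facets with the following property. If $\boldsymbol\xi$ and $\boldsymbol\xi'$ are orthogonal to rows $i$ and $i'$ of $W_k$, respectively, then some $G\in\sum_PV_P$ has*

$$G_k=\mathbf e_i\boldsymbol\xi^{\mathsf T}+\mathbf e_{i'}\boldsymbol\xi'^{\mathsf T},\qquad G_m=0\quad(m>k).$$

*Proof:* Choose logits with classes 1 and 2 tied at the top, and pull them back to the input. By (A1), we can do so with $z_{k,i}=z_{k,i'}=0$ and all other hidden activations in $\Omega$.

Now set $z_{k,i}=\pm\eta$ and $z_{k,i'}=\pm\eta$. The other columns of $W_{k+1}$ have full rank, so an $O(\eta)$ correction to the other entries of $\mathbf z_k$ keeps $\mathbf z_{k+1}$ unchanged. Near the chosen input, $\mathbf a\mapsto\mathbf z_k$ is linear and surjective. For small $\eta$, the four sign choices therefore give four facets whose slopes differ only at $i$ and $i'$. They share the surjective map $\mathbf x\mapsto\mathbf h_{k-1}(\mathbf x)$ and the vector $\mathbf g_k$, which has no zero entry by (A2). In particular, $f_P\not\equiv0$ for each.

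Take two of them that differ only at $i$. Let $\mathbf x$ satisfy $z_{k,i}(\mathbf x)=0$ and $\boldsymbol\delta_k^{\mathsf T}\mathbf z_k(\mathbf x)=0$. Given the first equation, the second is the same for both facets, and it says $f_P(\mathbf x)=0$. The two facets have the same $\mathbf h_m(\mathbf x)$ for $m\ge k$ and the same $\boldsymbol\delta_m$ for $m>k$. Thus the difference of their gradients vanishes beyond layer $k$, and its $k$-th block is

$$(1-\alpha)\,g_{k,i}\,\mathbf e_i\mathbf h_{k-1}(\mathbf x)^{\mathsf T}.$$

We obtain $\mathbf e_i\boldsymbol\xi^{\mathsf T}$ for every $\boldsymbol\xi$ orthogonal to $W_k^{\mathsf T}\mathbf e_i$ and $W_k^{\mathsf T}\boldsymbol\delta_k$.

The two slopes at $i'$ give vectors $\boldsymbol\delta_k,\boldsymbol\delta_k'$ that differ in entry $i'$ and share nonzero entries outside $\{i,i'\}$. Hence $\mathbf e_i,\boldsymbol\delta_k,\boldsymbol\delta_k'$ are linearly independent. Since $W_k^{\mathsf T}$ is injective, the two resulting spaces of vectors $\boldsymbol\xi$ are distinct hyperplanes in $(W_k^{\mathsf T}\mathbf e_i)^\perp$, and together they span it. The same four facets handle $i'$. ∎

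**Lemma 5.** *For regular $W$ there is a regular $X$ with $X_K=W_K$ such that, for every hidden $v$,*

$$\langle X_v^{\rm in},W_v^{\rm in}\rangle=0,\qquad\|X_v^{\rm in}\|=\|X_v^{\rm out}\|>0.$$

*Proof:* For $k=K-1,\dots,1$ we choose

$$X_k=Z(W_kW_k^{\mathsf T})^{-1}W_k,$$

with $Z$ invertible and zero on the diagonal. Then $X_kW_k^{\mathsf T}=Z$ gives the orthogonality. Left multiplication by an invertible matrix preserves (A1).

By (A2), the columns of $W_2,\dots,W_K$ are nonzero, and hence so are those of $X_{k+1}$. The norm condition confines each row of $Z$ to a centered ellipsoid in a space of dimension $n_k-1\ge3$. The product of these ellipsoids is a connected analytic manifold. On it, $\det Z$ is not identically zero, as a row-scaled cyclic permutation matrix shows.

For $k\ge2$, each entry of a vector $\mathbf g_{k-1}$ in (A2), computed for $X$, has the form $\boldsymbol\delta_k^{\mathsf T}Z\mathbf u$. Here $\mathbf u\ne\mathbf 0$, and $\boldsymbol\delta_k$ has no zero entry by the previous stage. Choose $j$ with $u_j\ne0$, choose $i\ne j$, and let row $i$ of $Z$ be a multiple of $\mathbf e_j^{\mathsf T}$. Negating this row changes the value, so this function is not identically zero either.

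Finitely many nonzero analytic functions on a connected manifold are simultaneously nonzero at some point. Choose $Z$ there. ∎

## Appendix B: Proof of Lemma 1

Cover each hidden layer by $\lceil n_k/2\rceil$ pairs of neurons. Let $P_1,\dots,P_r$ be the facets supplied by Lemmas 3 and 4, so that $r=B_0/2$. We claim that

$$\sum_{m=1}^rV_{P_m}=\{G'\in\mathcal N(W):\langle G'_K,W_K\rangle=0\}.\tag{3}$$

One inclusion follows from (1). For the other, use Lemma 3 to clear the last block of $G'$. Suppose all blocks beyond $k$ have been cleared. The remainder is still in $\mathcal N(W)$, so each row of its $k$-th block is orthogonal to the corresponding row of $W_k$. Lemma 4 clears this block and otherwise changes only earlier blocks. Descending to $k=1$ proves (3).

Fix $\mathbf x^\circ$ with $f_{P_1}(\mathbf x^\circ)=1$. Subtracting a multiple of $\Gamma_{P_1}(\mathbf x^\circ)$ and applying (3), we obtain linear maps $G'\mapsto\mathbf x_m(G')$ on $\mathcal N(W)$ with

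$$G'=\frac\lambda B\sum_{m=1}^r\Gamma_{P_m}(\mathbf x_m),\qquad f_{P_1}(\mathbf x_1)=\frac B\lambda\langle G'_K,W_K\rangle,\qquad f_{P_m}(\mathbf x_m)=0\ \ (m\ge2).$$

On a small closed ball $\mathcal B\subset\mathcal N(W)$ centered at $G$, all the values $f_{P_m}(\mathbf x_m)$ are below $1/2$. Form a mini-batch from the pairs of Lemma 2, and pad it. Its update $U_t(G')$ is continuous on $\mathcal B$. It tends uniformly to $G'$ in the weights and to zero in the biases. This proves the first assertion.

In a bias-free network, pad with zeros. Each sample gradient is a linear combination of gradients of the form $\Gamma_P(\mathbf a)$, so $U_t$ takes values in $\mathcal N(W)$ by (1). For large $t$, the continuous map $G'\mapsto G+G'-U_t(G')$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $U_t(G')=G$. ∎

## Appendix C: Proof of Theorem 1

Apply Lemma 5 to $W$ to obtain $X$. Apply it to $X$, and negate the last layer of the result, to obtain a regular $X'$ with $X'_K=-W_K$.

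*First step.* Put $G_K=0$. For $k=K-1,\dots,1$, put

$$G_k=s^{K-k}X_k+\Lambda_kW_k,$$

where $\Lambda_k$ is diagonal and its entry at neuron $v$ is $\langle G_v^{\rm out},W_v^{\rm out}\rangle/\|W_v^{\rm in}\|^2$. Then $G\in\mathcal N(W)$. By downward induction, $\Lambda_k$ is a polynomial in $s$ of degree less than $K-k$. So $W^{(1)}=W+G$ has layers $s^{K-k}\tilde X_k$, where $\tilde X$ is a polynomial in $1/s$ with constant term $X$. In particular, $W^{(1)}$ is regular for large $s$.

*Second and third steps.* We seek $W^{(2)}=s^KY$, with $Y_K=-W_K$, such that for all hidden $v$,

$$Q_v(W^{(2)}-W^{(1)},W^{(1)})=0,\qquad Q_v(W^*-W^{(2)},W^{(2)})=0.\tag{4}$$

For $v$ in layer $k$, divide these equations by $s^{2K-k}$ and $-s^{2K}$, respectively. They become polynomial in $(Y,1/s)$. At $1/s=0$ they read

$$\langle Y_v^{\rm in},X_v^{\rm in}\rangle=0,\qquad\|Y_v^{\rm in}\|^2-\|Y_v^{\rm out}\|^2=0,$$

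and $Y=X'$ is a solution.

The two equations of $v$ involve only its own row and the next layer. Their gradients with respect to that row are $X_v^{\rm in}$ and $2X_v'^{\rm in}$, which are nonzero and orthogonal. The Jacobian in $(Y_1,\dots,Y_{K-1})$ is thus block triangular with surjective diagonal blocks, and so is surjective. By the implicit function theorem, (4) has solutions $Y\to X'$ as $s\to\infty$. Hence $W^{(2)}$ is regular for large $s$.

For the three moves $W\to W^{(1)}\to W^{(2)}\to W^*$, the last-layer inner products in Lemma 1 are

$$0,\qquad-(s^K+1)\|W_K\|^2,\qquad-s^{2K}\|W_K\|^2-s^K\langle W_K^*,W_K\rangle .$$

The last two are negative for large $s$. Fix such an $s$. Three applications of Lemma 1 prove the bias-free case.

With biases, each move has an arbitrarily small error. From weights $\hat W$ near $W^{(1)}$ or $W^{(2)}$, use the orthogonal projection of the planned move onto $\mathcal N(\hat W)$. The functionals $Q_v(\cdot,\hat W)$ are linearly independent, by the same triangular structure and because the hidden rows are nonzero. The projection is therefore continuous in $\hat W$. Regularity and the strict inequalities persist nearby. Taking the three errors small enough completes the proof. ∎

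## Appendix D: Proof of Theorem 2

*Preparing the target.* For $k<K$, let $H_k=\mathbb R^{n_{k-1}}$, except when $\alpha=0$ and $k\ge2$. In that case let $H_k=\boldsymbol\kappa_k^\perp$, where $\boldsymbol\kappa_k$ is a positive kernel vector of $W_k$. Positive rescalings of the target's neurons preserve $F^*$, and they let us assume $W_k^*\boldsymbol\kappa_k=\mathbf 0$. Thus the rows of both $W_k$ and $W_k^*$ lie in $H_k$.

Among matrices with rows in $H_k$, those that are not onto form an algebraic set. Indeed, the condition is loss of rank, or, when $\alpha>0$ and $k\ge2$, loss of rank after deleting some column. This set does not contain $W_k$. After an arbitrarily small perturbation, we may therefore assume that $W_k^*$ is onto for every $k<K$.

Fix $\eta>0$ so small that the closed $\eta$-balls around these matrices contain only onto matrices. Call layer $k\le K$ *finished* if its current parameters satisfy

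$$\|\hat W_k/s_k-W_k^*\|+\|\hat{\mathbf b}_k/s_k\|<\eta\quad\text{for some }s_k\ge1 .$$

The function $\psi$ is positively homogeneous and 1-Lipschitz. So if all layers are finished, (2) holds with $\tau=1/\prod_ks_k$ and error $O(\eta)(1+\|\mathbf a\|)$.

*The induction.* Regard layers $k,\dots,K$ as a network $\mathcal T_k$ of their own, whose inputs have entries in $\Omega$ when $k\ge2$. Its updates depend only on its own parameters, inputs and labels. Lemmas 2–4 apply to it. To see this, attach the original layers $1,\dots,k-1$ in front, use the activations they pass to layer $k$, and ignore their updates. These activations lie in $\Omega$ for large $t$.

We show by downward induction that all layers of $\mathcal T_k$ can be finished, using inputs at which no hidden pre-activation vanishes.

*The last layer.* Make the two moves $W_K\to-sW_K\to s_KW_K^*$, choosing first $s_K$ and then $s$ large. Each move has negative inner product with the current matrix. As in Appendix B, Lemmas 2 and 3 realize it with $4C-6$ samples and arbitrarily small error. This finishes $\mathcal T_K$.

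*Rewriting layer $k<K$.* Fix an input sequence that finishes $\mathcal T_{k+1}$. Since no pre-activation vanishes, the same sequence works from all nearby initial parameters.

Let $\mathbf w_i$ and $\mathbf w_i^*$ be the rows of $W_k$ and $W_k^*$. Since $\dim H_k\ge4$, there is a unit vector $\mathbf u_i\in H_k$ orthogonal to both. Plan two passes over the rows, treating $2\lfloor B/8\rfloor$ rows per step:

1. Add $\rho\mathbf u_i$ to row $i$.
2. Add $s$ times the component of $\mathbf w_i^*$ orthogonal to the current row $i$.

Each increment lies in $H_k$ and is orthogonal to its row. Within this linear space of increments, those that destroy the onto property form an algebraic set that misses zero. An arbitrarily small perturbation thus keeps every planned matrix onto. The component in the second pass is $\mathbf w_i^*+O(1/\rho)$. For large $\rho$ and all sufficiently large $s$, the final matrix divided by $s$ is within $\eta/4$ of $W_k^*$.

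By Lemmas 2 and 4, each planned step needs at most $8\lfloor B/8\rfloor\le B$ samples. Its error, including its effect on $\mathbf b_k$ and on $\mathcal T_{k+1}$, is arbitrarily small. All hypotheses are open conditions. Projecting each planned increment orthogonally to the actual row, we can therefore follow the plan as closely as we wish.

*Replaying the fixed sequence.* For each prescribed input $\mathbf h$ of $\mathcal T_{k+1}$, send an admissible $\mathbf a$ with $\hat W_k\mathbf a+\hat{\mathbf b}_k=\psi^{-1}(\mathbf h)$. The vectors backpropagated to layer $k$ are bounded independently of $s$, so $\hat{\mathbf b}_k$ stays bounded. While $\hat W_k/s$ remains in the compact $\eta$-ball of onto matrices, we can choose $\|\mathbf a\|=O(1/s)$. The replay then changes $\hat W_k$ by $O(1/s)$. For large $s$, layer $k$ and all later layers end up finished.

Summing the steps over the layers gives $E_0$. ∎

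## Appendix E: Proof of Theorem 3

*(i)* Membership in $\mathcal N(W)$ follows from (1), which holds for arbitrary slopes. For a sample with logits $\mathbf z$, probabilities $\mathbf p$ and label $y$,

$$\langle-\nabla_{W_K}\ell,W_K\rangle=\sum_{j\ne y}p_j(z_y-z_j)\le\sum_{j\ne y}(z_y-z_j)_+\,e^{-(z_y-z_j)}\le\frac{C-1}e .$$

Average over the mini-batch and multiply by $\lambda$.

*(ii)* Since $\dim\mathcal Y=1$, the form $Q_v$ has exactly one negative direction, and $Q_v(W,W)<0$. The first update $G$ satisfies $Q_v(G,W)=0$, so $Q_v(G,G)\ge0$. The second update would be $W-G$, and (i) would give

$$0=Q_v(W-G,W+G)=Q_v(W,W)-Q_v(G,G)<0 .$$

*(iii)* Suppose $r$ nonzero activations are sent. There are finitely many choices for their labels, their slopes and their grouping into steps. For each choice, the final weights are a smooth function of $rd_{\mathbf c}$ real variables. If $rd_{\mathbf c}<d_{\rm AP}$, the reachable set is null.

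*(iv)* The rows of $\hat W_1-W_1$ lie in the span of the $EB$ activations sent. Hence $F(\cdot;\hat{\boldsymbol\phi})$ is invariant under translation by a subspace of $\ker W_1$ of codimension at most $EB$. Let $\varepsilon\to0$ in (2) and pass to a convergent subsequence of these subspaces. Then $F^*$ is invariant under such a subspace $S$.

For each neuron $i$ of the first layer, the proof of Lemma 4 gives two facets of $W^*$ whose functionals $f_P$ differ by a nonzero multiple of row $i$ of $W_1^*$. Both functionals vanish on $S$, so $S\subset\ker W_1^*$. Thus $W_1^*$ has rank at most $EB$ on $\ker W_1$. For almost every $W_1^*$, this rank equals $\min\{n_1,d_{\mathbf c}-n_1\}$. ∎
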